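# A square-root law for the distance travelled by the iterative proportional fitting procedure

Claude

*Autonomous unpublished manuscript*

**Abstract** The Iterative Proportional Fitting procedure rescales the rows and columns of a nonnegative $k\times\ell$ matrix in turn. We ask how large the sum of the $L_1$-distances between successive column-fitted matrices can be, when the column marginals total one and the weights and marginals are otherwise arbitrary. For $k\times k$ matrices the worst case is $\exp(k^{1/2+o(1)})$, which is superpolynomial but subexponential. The upper bound is $\exp(O(\sqrt n\log n))$ with $n=k+\ell$, and holds whether or not the biproportional fit exists. The lower bound is exponential in $\min\{k,\sqrt\ell\}$, and holds already for positive matrices with equal marginal totals. Thus a distance exponential in the number of rows is possible with $O(k^2)$ columns, and impossible with $o(k^2/\log^2k)$ columns.

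**Keywords** Biproportional fitting · Matrix scaling · Path length · Sinkhorn algorithm

## 1 Introduction

We study how far a table can travel under the Iterative Proportional Fitting (IPF) procedure. The input is a nonnegative $k\times\ell$ weight matrix $A$ without zero rows or columns, $k,\ell\ge2$, together with positive row marginals $r_i$ and column marginals $s_j$. Scaling the columns of $A$ to their marginals gives $A(0)$. Thereafter odd steps fit the rows and even steps fit the columns, producing $A(1),A(2),\dots$. We write $r_I$ and $s_J$ for partial sums, a subscript $+$ for a complete sum, and $\|\cdot\|$ for the entrywise $L_1$-norm. The totals $r_+$ and $s_+$ may differ.

Pukelsheim (2014) identifies the $L_1$-error of $A(t)$ with the distance $\|A(t+1)-A(t)\|$, and finds a formula for its limit. These distances need not be summable, since the procedure may oscillate. His proof also uses the distance covered in two steps, and needs the convergence theorem of Gietl and Reffel (2013) to see that it tends to zero. We ask for the sum of the two-step distances,

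$$\Lambda=\frac1{s_+}\sum_{t\ge0}\|A(2t+2)-A(2t)\|,$$

and call it the *length* of the IPF sequence. Let $\Lambda^*(k,\ell)$ be its supremum over all $k\times\ell$ inputs. We prove that, with absolute constants $\kappa,K>0$ and $n=k+\ell$,

$$\kappa\exp\big(\kappa\min\{k,\sqrt\ell\}\big)\le\Lambda^*(k,\ell)\le\min\big\{2^k,\ \exp(K\sqrt n\log n)\big\}.$$

For $k\le\ell$ the exponents agree up to a factor of order $\log\ell$.

### 1.1 The literature on the IPF sequence

Gietl and Reffel (2013) and Aas (2014) show that the even-step subsequence always converges. Hayashi et al. (2024) study its limit when no fit exists. When a fit exists, Wang (2026a) proves that the $L_1$-error is $O(1/t)$, with constants depending on the weights and marginals.

Closest to our question are Brossard and Leuridan (2018). They express the row divisors through products of stochastic matrices,- and prove that such products have finite variation. The constants in their hypotheses depend on the marginals. We borrow their recursion, and our Lemma 1 is akin to their dispersion argument.

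Wang (2026b) shows that for weights $e^{-c_{ij}/\tau}$ and $\tau\to0$ the rescaled logarithmic divisors follow a piecewise linear curve, which he calls the cold Sinkhorn dynamics. Our examples are built in this limit. Lemma 7 proves the qualitative version of his result that we need. We know of no published determination of the growth of $\Lambda^*$.

### 1.2 The literature on long trajectories

Exponentially long runs of linear programming and network algorithms go back to Klee and Minty (1972) and Zadeh (1973). Those examples count steps, while ours must accumulate distance. Chazelle (2011, 2019) bounds a related quantity, the $s$-energy of an averaging system, in terms of the number of agents and the smallest nonzero weight. No such weight bound is available here.

The comparison of Lorenz curves relative to a weight vector is classical, see Veinott (1971). The device of enumerating all small sets, because few large sets can be disjoint, is familiar from the algorithm of Jurdziński et al. (2008) for parity games.

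### 1.3 Section overview

Section 2 views the procedure as repeated averaging of *levels*, the ratios of current row sums to their targets. Section 3 proves the upper bound (Theorem 1). A great length requires many nested groups of rows and columns with separated levels. A group that stays separated for long has a level close to a ratio $s_J/r_I$. Small groups supply few such ratios, and there is room for only $\sqrt n$ large groups. Section 4 proves the lower bound (Theorem 2) by repeatedly splitting one row into three. The $m$th splitting costs $O(m)$ columns and multiplies the guaranteed length by $6/5$.

## 2 Levels

In Sects. 2 and 3 we normalize $s_+=1$. The notation $X\lesssim Y$ means $X\le n^KY$ with an absolute constant $K$. We abbreviate $[h-w,h+w]$ by $[h\pm w]$.

*Cycle* $t$ leads from $Q(t)=A(2t)$ through $((p_{ij}))=A(2t+1)$ to $Q(t+1)$. The *levels* of row $i$ and column $j$ are $\alpha_i(t)=q_{i+}(t)/r_i$ and $\gamma_j(t)=s_j/p_{+j}$. Thus

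$$q_{ij}(t)=p_{ij}\alpha_i(t),\qquad q_{ij}(t+1)=p_{ij}\gamma_j(t),\qquad \sum_ir_i\alpha_i(t)=1. \tag{1}$$

For $z\in\mathbb R^k$ put

$$\bar z_j=\sum_i\frac{p_{ij}z_i}{p_{+j}},\qquad (M_tz)_i=\sum_j\frac{p_{ij}\bar z_j}{r_i},\qquad \|z\|_r=\sum_ir_i|z_i|.$$

Then $\gamma(t)=\bar\alpha(t)$ and $\alpha(t+1)=M_t\alpha(t)$. The matrix $W_t=\operatorname{diag}(r)M_t$, with entries $\sum_jp_{ij}p_{i'j}/p_{+j}$, is symmetric and positive semidefinite and has row sums $r$. Hence $M_t$ is diagonalizable with eigenvalues in $[0,1]$, and does not increase $\|\cdot\|_r$.

A *period* is a set $T=\{t_0,\dots,t_1-1\}$ of consecutive cycles. Its *dates* are $t_0,\dots,t_1$, and its length is $\Lambda(T)=\sum_{t\in T}\|Q(t+1)-Q(t)\|$.

**Lemma 1** (Partial sums) *Every period satisfies $\Lambda(T)\le2^{k+1}\|\alpha(t_1)-\alpha(t_0)\|_r$. Moreover $\Lambda\le2^k-2$.*

*Proof* For $z\ge0$ define

$$L(z,x)=\max\Big\{\sum_ir_iu_iz_i\ \Big|\ u\in[0,1]^k,\ \sum_ir_iu_i=x\Big\},\qquad \Phi(z)=\sum_{I\subseteq\{1,\dots,k\}}L(z,r_I).$$

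The maximum is attained by filling the rows in decreasing order of $z$. We claim that

$$\sum_{i,j}p_{ij}|z_i-\bar z_j|\le2\big(\Phi(z)-\Phi(M_tz)\big). \tag{2}$$

Write $z$ as a nonnegative combination of the indicators of its upper level sets. Over this decomposition $\Phi(z)$ is additive, while $\Phi(M_tz)$ and the left side are subadditive. So we may take $z$ to be the indicator of a set $S$.

Put $y=M_tz\in[0,1]^k$, so that $\sum r_iy_i=r_S$. The left side of (2) is $2V$, where, by Jensen's inequality,

$$V=\sum_jp_{+j}\bar z_j(1-\bar z_j)=\sum_{i\in S}r_i(1-y_i)\le\sum_ir_iy_i(1-y_i).$$

The difference $d(x)=L(z,x)-L(y,x)=\min\{x,r_S\}-L(y,x)$ is nonnegative. Number the rows so that $y_1\ge\dots\ge y_k$, and let $U_m=\{1,\dots,m\}$. If $S$ is one of the sets $U_m$, then $d(r_S)=V$. Otherwise write $r_S=r_{U_{m-1}}+\vartheta r_m$ with $\vartheta\in[0,1]$. Then

$$d(r_{U_{m-1}})=\sum_{i<m}r_i(1-y_i),\qquad d(r_{U_m})=\sum_{i>m}r_iy_i,$$

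$$d(r_S)\ge r_m\max\{\vartheta(1-y_m),(1-\vartheta)y_m\}\ge r_my_m(1-y_m).$$

These three distinct subsets contribute at least $V$, which proves (2).

By (1) and (2), $\Lambda(T)\le2\big(\Phi(\alpha(t_0))-\Phi(\alpha(t_1))\big)$. The first assertion follows because $L(\cdot,x)$ is $1$-Lipschitz for $\|\cdot\|_r$. The second follows from $r_I/r_+\le L(\alpha(t),r_I)\le1$ and $\sum_{I\ne\emptyset}(1-r_I/r_+)=2^{k-1}-1$. □

To localize the analysis, let

$$\psi_t(y)=\sum_ir_i(\alpha_i(t)-y)^+,\qquad D_t=\psi_t-\psi_{t+1},\qquad D_T=\sum_{t\in T}D_t.$$

Jensen's inequality and (1) give $D_t\ge0$ and $D_T\le1$.

**Lemma 2** (Dissipation) *Let $\chi(x)$ be the point of an interval $[a,b]$ nearest to $x$, and let $z_i(t)=\chi(\alpha_i(t))$. Then:*

(a) $\sum_{i,j}p_{ij}\big[(z_i(t)-\chi(\gamma_j))^2+(\chi(\gamma_j)-z_i(t+1))^2\big]\le2\int_a^bD_t$.

(b) *Both $\sum_jp_{+j}|\bar z_j(t)-\chi(\gamma_j)|$ and $\|z(t+1)-M_tz(t)\|_r$ are at most $D_t(a)+D_t(b)$.*

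(c) *Any two dates $t<t'$ of a period $T$ satisfy $r_i(z_i(t')-z_i(t))^2\le36k^2\int_a^bD_T$.*

*Proof* (a) Let $\Theta'=\chi$. Then $\int_a^bD_t$ is the decrease of $\sum r_i\Theta(\alpha_i)$ in cycle $t$. Since $\chi$ is nondecreasing and $1$-Lipschitz,

$$\Theta(x)-\Theta(y)-\chi(y)(x-y)\ge\tfrac12(\chi(x)-\chi(y))^2.$$

Apply this to $(\alpha_i(t),\gamma_j)$ and to $(\gamma_j,\alpha_i(t+1))$, and sum with weights $p_{ij}$. The linear terms vanish.

(b) We have $\chi(x)=a+(x-a)^+-(x-b)^+$. For the function $(x-y)^+$, the Jensen gaps of the two averagings are nonnegative, and their weighted sum is $D_t(y)$.

(c) Put $\Delta=|z_i(t')-z_i(t)|/k$. Between $z_i(t)$ and $z_i(t')$ lies an interval of length $\Delta$ whose interior contains no row level of date $t$. Suppose $\alpha_i$ lies in its middle third at some date $t''\in(t,t']$. On this interval $\psi_t-\psi_{t''}$ is then nonnegative and concave, and its slope drops by at least $r_i$ at $\alpha_i(t'')$. Its integral is therefore at least $r_i\Delta^2/9$. Otherwise $\alpha_i$ jumps over the middle third in one cycle, and (a) gives $r_i(\Delta/3)^2\le4\int_a^bD_T$. □

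The next lemma discards all but polynomially many orders of magnitude. A *transfer* is a triple $(t,i,j)$ whose *amount* $p_{ij}(\alpha_i(t)-\gamma_j(t))$ is at least a threshold $\omega$. Its *span* is the interval $[\gamma_j(t),\alpha_i(t)]$.

**Lemma 3** (Threshold) *For a suitable $\omega=n^{-O(n)}$, the length $\Lambda$ is at most $1$ plus four times the total amount of all transfers.*

*Proof* Let $\varepsilon=n^{-Kn}$, and call cycle $t$ slow if $\|Q(t+1)-Q(t)\|\le\varepsilon^2$. In a slow cycle, join row $i$ and column $j$ when $q_{ij}(t)\ge\varepsilon$. By (1), joined pairs have $|\gamma_j/\alpha_i-1|\le\varepsilon$. In a component with rows $I$ and columns $J$, the row levels thus agree up to a factor $1+O(n\varepsilon)$, and the row sums total $s_J+O(n^2\varepsilon)$. Hence $q_{i+}(t)=r_is_J/r_I+O(n^2\varepsilon)$ for $i\in I$.

Apply Lemma 1 between the first and any later slow cycle having the same partition into components. The slow cycles with this partition contribute $O(2^kn^3\varepsilon)$ to $\Lambda$. There are at most $n^n$ partitions, so for large $K$ all slow cycles together contribute at most $1$.

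In any other cycle, the decreasing entries account for half the distance covered. With $\omega=\varepsilon^2/n^2$, the transfers account for at least a quarter. □

By Lemma 1 there are finitely many transfers. The length $\sigma$ of the span of a transfer $(t,i,j)$ satisfies $\omega/r_i\le\sigma\le\alpha_i(t)\le1/r_i$. We call a power of two a *scale* if it lies in $[\omega/r_i,10^6/r_i]$ for some $i$. The number of scales is $\lesssim1$.

## 3 The upper bound

A number is *special* if it equals $s_J/r_I$ with $I\ne\emptyset$ and $|I|+|J|\le\sqrt n$. Zero is special, and the number $N_0$ of special values is at most $(n+1)^{\sqrt n}$. A row is *heavier* than another if its marginal is strictly larger. Put $\theta=(6000k)^{-2}$.

**Definition 1** A *box* $(T,h,w,i)$ consists of a period $T$, a *window* $[h\pm w]$ with $h\ge2w>0$, and a row $i$, such that

$$\int_{[h\pm w]}D_T\le\theta r_iw^2. \tag{3}$$

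Its *size* is $r_iw$. Its *content* consists of the transfers in cycles $t\in T$ for which

- the span lies in $[h\pm w/1000]$, and
- at date $t$ the level of row $i$ lies in $[h\pm w/100]$, and the level of no heavier row does.

Boxes with empty content are discarded. Boxes *cover* a set of transfers *at cost* $Z$ if their sizes, plus the amounts of those transfers of the set that lie in no content, add up to at most $Z$.

By Lemma 2(c), the level of row $i$ or of a heavier row, truncated to the window, varies by at most $w/1000$ during $T$. Consequently

$$\text{each heavier row stays on one side of }[h\pm w/200]\text{ at all dates of }T. \tag{4}$$

It follows that $D_T$ is $kr_i$-Lipschitz on this interval. Together with (3) this gives

$$D_T\le kr_iw\quad\text{on }[h\pm w/200]. \tag{5}$$

If $(T,h,w,i)$ violates (3), we *cut* it: take the longest initial period satisfying (3), possibly empty, skip one cycle, and repeat. At most $(\theta r_iw^2)^{-1}\int_{[h\pm w]}D_T$ cycles are skipped. In each of them the transfers meeting the two content conditions amount to at most $kr_iw$, since their rows are not heavier than $i$. So cutting covers the transfers of $T$ that meet these conditions at cost

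$$\lesssim r_iw+\frac1w\int_{[h\pm w]}D_T. \tag{6}$$

**Lemma 4** (Covering)

(a) *All transfers are covered at cost $\lesssim N_0$ by boxes whose windows contain no special value. Each cycle belongs to $\lesssim N_0$ of these boxes.*

(b) *The content of a box $(T,h,w,i)$ is covered at cost $\lesssim r_iw$ by boxes called its children, and each cycle belongs to $\lesssim1$ of them. Every child $(T',h',w',i')$ has $T'\subseteq T$ and comes with an interval $[g\pm v]$, $v=16w'$, such that*

$$[h'\pm w']\subseteq[g\pm v]\subseteq[h\pm w],\qquad [h'\pm w']\cap[g\pm v/8]=\emptyset,$$

$$\int_{[g\pm v]}D_{T'}\le r_iv^2,\qquad |\alpha_i(t)-g|\le v/1000\quad\text{for }t\in T'.$$

*Proof* (a) Consider a transfer with span of length $\sigma$, and let $d$ be the distance from the upper end of the span to the special values.

If $d\le10^5\sigma$, the span lies in $[h\pm w]$ for a special $h$ and a scale $w\le4\cdot10^5\sigma$. By Lemma 2(a) and $D_T\le1$, the transfers belonging to one pair $(h,w)$ amount to $O(1)$.

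Otherwise take the scale $w\in(d/8,d/4]$, and the multiple $h$ of $w/2000$ nearest to the upper end. The span lies in $[h\pm w/1000]$. The interval $[h\pm2w]$ contains no special value, whence $h>2w$. As $h$ is within $9w$ of a special value, $\lesssim N_0$ windows occur. A row $i$ of largest marginal among those with level in $[h\pm w/100]$ satisfies $r_iw\le r_i\alpha_i\le1$. For each window and each such row, cut a period containing all transfers, and apply (6).

(b) For a transfer of the content in cycle $t$, let $d$ be the largest distance from $\alpha_i(t)$ to a point of the span. Its *class* is the power of two $v\in[2d,4d)$. Since $\sigma\le v<w/22$, the class is a scale. It suffices to treat one class $v$, which we do in three steps.

The first step divides time into *stages*. Start at the first cycle $t$ with a transfer of class $v$, and put $g=\alpha_i(t)$. Then $[g\pm v]\subseteq[h\pm w]$. The stage is the longest period $T'\subseteq T$, possibly empty, that starts at $t$ and satisfies

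$$\int_{[g\pm v]}D_{T'}\le\theta r_iv^2.$$

Skip one cycle, move on to the next cycle with a transfer of class $v$, and repeat. Every stage but the last, extended by its skipped cycle, violates the displayed inequality.

The second step shows that there are $\lesssim w/v$ stages. If $v\ge w/(10^4k)$, this follows from (3). Otherwise put $u=3kv$, let $\tilde\psi_t(y)$ be the mean of $\psi_t$ over $[y\pm u]$, and define

$$G_t(x)=\min\{xy+\tilde\psi_t(y)\mid y\in[h\pm w/400]\}.$$

This is non-increasing in $t$. By (5) it decreases by at most $kr_iw$ during $T$.

At the start $t$ of a stage we have $|g-h|\le w/1000+v/2$, and no row with level in $[g\pm v]$ is heavier than $i$. Let $X$ be the sum of the marginals of the rows with level above $g$. Choose a multiple $x$ of $r_i/2$ in $[X+r_i/4,X+3r_i/4]$. The slope $-\tilde\psi_t'(y)$ is the sum over all rows $i'$ of $r_{i'}$ times the truncation of $(\alpha_{i'}-y+u)/(2u)$ to $[0,1]$. Since $kr_iv/(2u)=r_i/6$, we get

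$$-\tilde\psi_t'(g+u-v)\le X+r_i/6<x<X+5r_i/6\le-\tilde\psi_t'(g-u+v).$$

So the minimum defining $G_t(x)$ is attained at a point $y$ with $[y\pm u]\supseteq[g\pm v]$. Unless the stage is the last, $G(x)$ therefore decreases by more than $\theta r_iv^2/(2u)$ during the extended stage. By (4), $X$ ranges over an interval of length $kr_i$, so at most $2k+2$ values of $x$ occur. This proves the bound on the number of stages.

The third step covers the transfers of class $v$ in one extended stage at cost $\lesssim r_iv$. Those in the skipped cycle amount to at most $kr_iv$. During the stage, $|\alpha_i-g|\le v/1000$ by Lemma 2(c), so the spans lie in $[g\pm v]$. By Lemma 2(a), the transfers with $\sigma\ge v/10^6$ amount to $O(r_iv)$.

For any remaining transfer put $w'=v/16$, and let $h'$ be the multiple of $w'/2000$ nearest to the upper end of its span. The span lies in $[h'\pm w'/1000]$, and

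$$v/4-v/500\le|h'-g|\le v/2+v/500.$$

Thus $O(1)$ windows occur, and they are placed as asserted. Since $[h'\pm w'/100]\subseteq[h\pm w/100]$, a row $i'$ of largest marginal with level in the former interval has $r_{i'}\le r_i$. Cut $(T',h',w',i')$ for all these $h'$ and $i'$. By (6) the cost is $\lesssim r_iv$. □

The boxes of part (a) form generation $0$, their children generation $1$, and so on. Late generations are short-lived.

**Lemma 5** (Duration) *Every box $(T,h,w,i)$ of generation $m=\lceil\sqrt n\,\rceil$ satisfies $|T|\lesssim h/w$.*

*Proof* The ancestors of the box supply triples $(g_\mu,v_\mu,i_\mu)$, $\mu\le m$, as in Lemma 4(b). The intervals $[g_\mu\pm v_\mu/8]$ are pairwise disjoint. They lie in one window of generation $0$ and so contain no special value. Also $w\le v_\mu\le g_\mu\le3h$.

Fix $t\in T$. For each $\mu$, the pigeonhole principle gives a radius $\rho_\mu\in[v_\mu/32,v_\mu/16)$ such that no row or column level has distance from $g_\mu$ in $(\rho_\mu,\rho_\mu+v_\mu/(32n)]$. The rows and columns with level in $[g_\mu\pm\rho_\mu]$ form a group containing $i_\mu$. The $m$ groups are disjoint, so one of them has at most $\sqrt n$ members. Let it consist of the rows $I$ and the columns $J$.

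Let $\pi$ be the sum of the entries $p_{i'j}$ for which exactly one of $i'\in I$ and $j\in J$ holds. Then $|\sum_{j\in J}p_{+j}-r_I|\le\pi$. Moreover

$$s_J=\sum_{j\in J}p_{+j}\gamma_j=y\sum_{j\in J}p_{+j}$$

for some $y\in[g_\mu\pm v_\mu/16]$. As $s_J/r_I$ is special,

$$\frac{v_\mu}{16}\le\Big|\frac{s_J}{r_I}-y\Big|\le\frac{2g_\mu\pi}{r_{i_\mu}}.$$

Lemma 2(a) now yields

$$2\int_{[g_\mu\pm v_\mu]}D_t\ \ge\ \pi\Big(\frac{v_\mu}{32n}\Big)^2\ \gtrsim\ r_{i_\mu}v_\mu^2\,\frac wh .$$

The same integral of $D_T$ is at most $r_{i_\mu}v_\mu^2$. So each $\mu$ is selected by $\lesssim h/w$ cycles. □

Over so short a period the recursion is nearly linear with constant coefficients, and such recursions oscillate little.

**Lemma 6** (Linearization) *For every box $(T,h,w,i)$ and every integer $L\ge1$, the content has total amount*

$$\lesssim Lr_iw+\frac{|T|\,w}{Lh}\,\Lambda(T).$$

*Proof* Split $T$ into at most $L$ periods of at most $\lceil|T|/L\rceil$ cycles. For each such period $T'$ we prove the bound $\lesssim r_iw+(|T'|-1)(w/h)\Lambda(T')$, which suffices. Use the notation of Lemma 2 with $[a,b]=[h\pm w/200]$.

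Sort the rows by $z=z(t)$. For each initial segment $S$,

$$\sum_{i'\in S,\,i''\notin S}W_t(i',i'')(z_{i'}-z_{i''})=\sum_{i'\in S}r_{i'}(z-M_tz)_{i'}\le\tfrac12\|z-M_tz\|_r .$$

Each pair of rows is separated by some segment. Hence

$$\sum_{i',j}p_{i'j}|z_{i'}-\bar z_j|\le\sum_{i',i''}W_t(i',i'')|z_{i'}-z_{i''}|\le k\|z-M_tz\|_r.$$

By Lemma 2(b) and (5), the content within $T'$ amounts to $\lesssim r_iw+\sum_{t\in T'}\|z(t+1)-z(t)\|_r$.

Let $t_0$ be the first cycle of $T'$, and put $M=M_{t_0}$ and $e(t)=z(t+1)-Mz(t)$. By (1),

$$\alpha_{i'}(t)W_t(i',i'')=\sum_j\frac{q_{i'j}(t)\,q_{i''j}(t+1)}{s_j}.$$

For $t\in T'$ this matrix differs from its value at $t_0$ by at most $2\Lambda(T')$ in $L_1$-norm. Since $\|\alpha(t)-\alpha(t_0)\|_r\le\Lambda(T')$, we obtain

$$\sum_{i',i''}\alpha_{i'}(t)\,|W_t(i',i'')-W_{t_0}(i',i'')|\le3\Lambda(T').$$

Two truncated levels differ only if one of the levels exceeds $a\ge h/2$. Thus $|z_{i'}-z_{i''}|\le(2w/h)(\alpha_{i'}+\alpha_{i''})$, and by symmetry of $W_t$,

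$$\|(M_t-M)z(t)\|_r\le12(w/h)\Lambda(T').$$

The left side vanishes for $t=t_0$. With Lemma 2(b) and (5) we conclude that

$$E=\sum_{t\in T'}\|e(t)\|_r\lesssim r_iw+(|T'|-1)(w/h)\Lambda(T').$$

For any vector $y$, the increments of a coordinate of $M^ty$ form an exponential sum in $t$ with fewer than $k$ nonnegative bases. By Descartes' rule of signs, the coordinate has at most $k$ monotone runs. Now write

$$z(t)=M^{t-t_0}z(t_0)+\sum_{t_0\le t'<t}M^{t-1-t'}e(t').$$

The second term has norm at most $E$, and variation at most $(1+2k^2)E$. By (4), rows heavier than $i$ have constant truncated levels. So each coordinate of the first term, multiplied by its marginal, ranges over an interval of length at most $r_iw+2E$. Its variation is at most $k$ times as much. Altogether the variation of $z$ is $\lesssim r_iw+E$. □

**Theorem 1** (Upper bound) *There is an absolute constant $K$ such that every $k\times\ell$ weight matrix and all positive marginals satisfy*

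$$\Lambda\le\min\big\{2^k-2,\ \exp(K\sqrt n\log n)\big\},\qquad n=k+\ell.$$

*Proof* The first bound is in Lemma 1. By Lemma 4 there is $Z=N_0n^{O(m)}=n^{O(\sqrt n)}$ such that the boxes of generation $m=\lceil\sqrt n\,\rceil$ cover all transfers at cost $Z$, and each cycle belongs to at most $Z$ of them. Lemmas 3, 5 and 6 give

$$\Lambda\le n^{K'}Z\,(L+\Lambda/L)$$

for every integer $L\ge1$, with $K'$ absolute. Since $\Lambda$ is finite, the choice $L=\lceil2n^{K'}Z\rceil$ yields $\Lambda\le2n^{K'}ZL$. □

## 4 The lower bound

We now drop the normalization of $s_+$ and work in the limit considered by Wang (2026b).

**Definition 2** A *system* consists of marginals $r,s$ and costs $c_{ij}\in\mathbb R\cup\{\infty\}$. Every column has a finite cost in some row. Every row has a designated *private* column, whose cost is finite in that row only.

Given *prices* $x\in\mathbb R^k$, a cell $(i,j)$ is *tight* if $i$ minimizes $x_i+c_{ij}$. A column with one tight cell is *owned* by that row, and any other column is *tied*. An *allocation* is a nonnegative matrix supported on the tight cells, with column sums $s$. The *level* of a row is its sum divided by its marginal.

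A *path* is a continuous curve $x(u)$ with finitely many linear pieces such that, for all but finitely many times $u$, some allocation at $x(u)$ has the levels $\exp\dot x_i(u)$. Unless stated otherwise it starts at $x(0)=0$.

**Lemma 7** (Paths) *A system has exactly one path from each starting point. The path depends continuously on the finite costs, uniformly on bounded time intervals. If no column is tied at $x(u)$, then for the weights $a_{ij}=e^{-c_{ij}/\tau}$ the IPF matrix $Q(\lfloor u/\tau\rfloor)$ tends to the allocation at $x(u)$ as $\tau\to0$.*

*Proof* A starting point can be absorbed into the costs, so let it be $0$. At the current prices choose an allocation $((d_{ij}))$ minimizing $\sum d_{i+}^2/r_i$. In each column it uses only tight rows of least level. When the prices move with the logarithms of the levels as velocities, its support therefore stays tight for a positive time.

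If this time ends, some column has acquired a tight row of smaller level, and the allocation is no longer optimal. We then choose a new one. The optimal value decreases strictly, so no pattern of tight cells recurs at a restart. This gives a path with at most $2^{k\ell}$ pieces.

Next let $x$ be any path. The logarithms $y(t)$ of the cumulative row divisors of the IPF procedure obey $y(0)=0$ and $y(t+1)=G(y(t))$, where

$$G_i(y)=\log\Big(\frac1{r_i}\sum_j\frac{s_ja_{ij}}{\sum_{i'}a_{i'j}e^{-y_{i'}}}\Big).$$

The map $G$ is monotone and commutes with the addition of constants. Hence it is nonexpansive in the maximum norm (Crandall and Tartar 1980). The vector $G(y)-y$ consists of logarithmic levels, and the private columns bound it independently of $y$ and $\tau$.

Consider an open time interval on which $\dot x$ and the tight cells are constant. We use Theorem 3 of Pukelsheim (2014): if some nonnegative matrix preserves the zeros of a weight matrix and matches the marginals, then the $L_1$-error of the IPF sequence tends to zero. Apply it to the indicator matrix of the tight cells, with marginals $r_i\exp\dot x_i$ and $s_j$. For any $\varepsilon>0$ it provides row divisors $e^{\zeta_i}$ after which column fitting gives these row sums up to factors $e^{\pm\varepsilon}$.

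On a compact subinterval the other cells are negligible for small $\tau$, so that

$$\big\|G(x(u)/\tau+\zeta)-x(u+\tau)/\tau-\zeta\big\|_\infty\le2\varepsilon.$$

Across the subinterval, $\|\tau y(t)-x(\tau t)\|_\infty$ thus grows by at most $2\varepsilon$ times its length, plus $2\tau\|\zeta\|_\infty$. On the omitted times, of arbitrarily small total length, it grows at a bounded rate. Hence $\tau y(\lfloor u/\tau\rfloor)\to x(u)$. This proves uniqueness and the last assertion.

Finally let the finite costs converge. Along a subsequence, the boundedly many breakpoints and allocations of the constructed paths converge. The limit curve is a path of the limit system, and uniqueness gives continuity. □

Fix $N=60000$. The absolute constant $\delta_0>0$ is chosen small enough for the proofs below.

**Definition 3** A *machine* is a system with a distinguished row, the *hub*, of marginal $r$, and with at most $N$ non-private *active* columns of common marginal $a$. We require that $\delta=a/r\le\delta_0$, and that the private column of the hub have marginal at least $(\frac12+66N\delta)r$.

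A *switch* is a time at which an active column passes from the hub to another row, or conversely, such that

- no other column or row is involved in a tie at that time,
- the hub owns no other active column, and
- just afterwards the level of the giving row exceeds that of the receiving row by at least $1000\delta$.

**Lemma 8** (Amplification) *Suppose a machine has at least $\nu$ switches, and $\mu$ non-private columns with finite cost in the hub. Then there is a machine with the same total $s_+$, two more rows and at most $2\mu+N+8$ more columns, for which $(a,\mu,\nu)$ is replaced by $(3a/(5N),\ \mu+N+6,\ 2N\nu)$.*

*Proof* We proceed in five steps.

The first step is the construction. Replace the hub by three rows $F,H,R$ with marginals $r/10$, $r/10$, $8r/10$. The new hub is $H$. Column marginals are measured in units of $a/10$.

Split every non-private, non-active column with finite hub cost into three pieces in the ratio $1:1:8$, one for each of $F,H,R$. Split every active column into a piece of $9$ units for $F$ and a piece of $1$ unit for $H$. A piece inherits the old hub cost in its own new row, has infinite cost in the other two new rows, and keeps its costs elsewhere.

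For a small $\varepsilon>0$ put

$$\xi=(x_F-x_H)/\varepsilon,\qquad \eta=(x_R-x_H)/\varepsilon.$$

An *inner* column with apex $(\xi_*,\eta_*)$ has costs $-\varepsilon\xi_*$, $0$, $-\varepsilon\eta_*$ in $F,H,R$, and infinite costs elsewhere. It goes to $F$, $H$ or $R$ according as $\xi-\xi_*$, $0$ or $\eta-\eta_*$ is least. Add the following inner columns.

| Kind | Number | Units each | Apexes |
|---|---|---|---|
| new active columns | $N$ | $6/N$ | $(\xi_j,\eta_j)=\big(\frac jN,-\frac{j}{8N}-\frac1{16N}\big)$, $j\le N$ |
| triggers | $2$ | $0.9$ | $(\pm8,-\infty)$ |
| walls | $4$ | $8N$ | $(\pm16,-\infty)$ and $(-\infty,\pm1)$ |

Replace the old private column of the hub by three new ones. Choose their marginals so that at the reference point $(\xi,\eta)=(-4,\frac12)$ the private and inner columns together give $F,H,R$ the shares $1:1:8$ of the old private marginal, plus $(-1,0,1)$ units.

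This preserves $s_+$. Relative to the row marginal, each new private marginal falls short of the old one by at most $33N\delta$. The new value of $\delta$ is $\delta/10^4$. So the new system is a machine with the stated numbers of rows and columns.

The second step compares the two paths. Set all finite inner costs to zero, and give $F,H,R$ the price of the old hub along the old path. Allocate the pieces as the old columns were allocated, and the inner columns as at the reference point.

If the old hub held $10b$ units of active columns, $0\le b\le N$, the new rows now hold $(9b-1,b,1)$ units beyond their proportional shares of the other columns. Moving $8b-1$ units from $F$ through $H$ to $R$, by means of the walls, equalizes their levels. So we have a path. By Lemma 7, the path of the new machine converges to it as $\varepsilon\to0$.

Fix an old switch, with active column $j$ and other row $i$, and a short fixed time interval around it. For small $\varepsilon$, all other old columns and their pieces keep their owners throughout the interval. The two pieces of $j$ keep theirs until a time that tends to the old switching time. It suffices to find $2N$ new switches in this interval.

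Let $\beta\ge\frac12$ be the level of the old hub without column $j$. Write the levels of $F,H,R$ as $\beta+\delta e_F$, $\beta+\delta e_H$, $\beta+\delta e_R/8$. While the walls have their reference owners,

$$e_F=9b_F-1-\varphi_H-\varphi_R-\vartheta,\qquad e_H=b_H+\varphi_H+\vartheta,\qquad e_R=1+\varphi_R. \tag{7}$$

Here $b_F,b_H\in[0,1]$ are the fractions of the two pieces of $j$ held by $F$ and $H$. The numbers $\varphi_H,\varphi_R$, with sum at most $6$, are the units of new active columns held by $H$ and $R$. The trigger term $\vartheta\in[-0.9,0.9]$ equals $-0.9$, $0$, $0.9$ for $\xi<-8$, $|\xi|<8$, $\xi>8$.

The third step finds the position of $(\xi,\eta)$ before a piece of $j$ becomes tied. Until then $b_F=b_H=b$, with $b=0$ if column $j$ is about to enter the hub and $b=1$ if it is about to leave. Let the *corner* be $(-16,1)$ for $b=0$, and $(16,-1)$ for $b=1$. There (7) gives

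$$(e_F,e_H,e_R)=(-0.1,-0.9,1)\qquad\text{and}\qquad(1.1,1.9,7),$$

respectively. In both cases two walls are tied. The three levels become equal when $0.1$ units of one wall and $1$ unit of the other are handed over.

Away from the corner, consider the new rows whose prices exceed their corner values by the largest amount, the corner values being fixed up to a common constant. These rows receive nothing from a column that, at the corner, is tight in one of the remaining new rows. So they hold at least $0.1$ units less than in the equalizing allocation. Likewise the rows with the smallest excess hold at least $0.1$ units more.

Rows whose prices move together have equal levels. Hence the largest excess minus the smallest decreases at a rate bounded below independently of $\varepsilon$. It is $o(1)$ at the beginning of the interval. So the corner is reached, and kept, before a piece of $j$ becomes tied.

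The fourth step follows the change of $b$. The rectangle $|\xi|\le16$, $|\eta|\le1$ cannot be left. Indeed, for $\xi>16$ row $F$ has lost a wall, while $H$ has gained one and lost at most one, so that $\xi$ decreases. The other three sides are analogous.

Inside the rectangle, rows that share a wall have equal levels. So each of the three levels is a weighted mean of the values given by (7), and lies in $[\beta\pm9\delta]$. The level of row $i$ stays at least $1000\delta$ above $\beta$ if $j$ enters, and at least $1000\delta$ below $\beta$ if $j$ leaves.

When the first piece becomes tied, the other is within $16\varepsilon$ of a tie. For small $\delta_0$, both $x_i-x_F$ and $x_i-x_H$ move monotonically, at least $32$ times as fast as $x_F-x_H$. Thus both pieces change owner, for the rest of the interval, before $\xi$ has moved by $1$.

Meanwhile $\eta$ does not move. In the entering case, $\xi<-8$ and $\eta$ slightly below $1$ would give $e_H\le0.1<1/8=e_R/8$, forcing $\eta$ upwards. In the leaving case, $\xi>8$ and $\eta$ slightly above $-1$ would give $e_H\ge0.9>7/8=e_R/8$, forcing $\eta$ downwards.

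From now on $F,H,R$ form a system of their own. By uniqueness it is enough to exhibit its path. In the entering case $e_F=8.9$, the rows $H$ and $R$ share a wall, and the point slides to $(-8,1)$. In the leaving case $e_F=-7.9$, and it slides to $(8,-1)$.

The fifth step follows the sweep through the region $|\xi|<8$. Now $\vartheta=0$ and $b_F=b_H=b$, with the new value of $b$. As long as $\varphi_H\le6/N$, formula (7) gives

$$e_F-e_H>\tfrac1{10}\quad\text{and}\quad e_H-e_R/8>\tfrac1{10}\qquad\text{if }b=1, \tag{8}$$

and both differences are less than $-\frac1{10}$ if $b=0$.

After a rescaling of time, the velocity of $(\xi,\eta)$ tends to $(e_F-e_H,\ e_R/8-e_H)$ as $\delta/\beta\to0$. Consider first this limiting velocity, and the height

$$y=\xi+8\eta+\frac1{2N}.$$

The apexes of the new active columns lie on the line $y=0$, and the sweep starts at height $1/(2N)$. By (7), $\dot y=-10\varphi_H$.

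In the strip $0<y\le1/(2N)$, the new active column with apex $(\xi_*,\eta_*)$ is owned by $F$ if $\xi<\xi_*$, by $R$ if $\eta<\eta_*$, and by $H$ in the triangle $\xi>\xi_*$, $\eta>\eta_*$. The $N$ triangles have disjoint closures, so $\varphi_H\le6/N$ there.

By (8), $\xi$ and $\eta$ move strictly monotonically in opposite directions. The point enters each triangle through one leg and leaves through the other, away from the apex. The height does not increase and remains positive. Thus all $2N$ legs are crossed transversally, one at a time.

These finitely many transversal crossings persist under small changes of the velocities. So they occur for the true velocities as well, provided $\delta_0$ is below an absolute constant. The sweep takes time $O(\varepsilon)$. By (8), the level gap after each crossing exceeds $\delta/10$, which is $1000$ times the new value of $\delta$. Every crossing is therefore a switch of the new machine. □

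**Theorem 2** (Lower bound) *There is an absolute constant $\kappa>0$ such that for all $k,\ell\ge2$ some positive $k\times\ell$ matrix and some positive marginals with $r_+=s_+$ satisfy*

$$\Lambda\ge\kappa\exp\big(\kappa\min\{k,\sqrt\ell\}\big).$$

*Proof* Start with two rows of marginal $1$. The hub has a private column of marginal $1$, and the other row has one of marginal $2$. Add one active column of marginal $\delta_0$, with cost $1$ in the hub and cost $0$ in the other row. This is a machine with one switch and $s_+\le4$.

Apply Lemma 8 $m$ times. The result has $2m+2$ rows, $O(m^2)$ columns, and at least $(2N)^m$ switches of columns with marginal $\delta_0(3/(5N))^m$. By Lemma 7, as $\tau\to0$ each switch contributes in the limit at least twice this marginal to the distance covered by $Q$, on disjoint periods. So for small $\tau$ a finite part of the IPF sequence already gives

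$$\Lambda>\frac{\delta_0}{4}\Big(\frac65\Big)^m.$$

Finitely many cycles depend continuously on the weights, so the zeros may be replaced by small positive numbers. Multiplying all row marginals by a constant leaves $Q(t)$ unchanged, so we may arrange $r_+=s_+$. Splitting a row or column into two equal halves, with halved marginals, leaves $\Lambda$ unchanged and enlarges the matrix at will.

Now take $m$ as large as $k$ and $\ell$ allow. If $\min\{k,\sqrt\ell\}$ is too small for this, enlarge a fixed positive $2\times2$ input with $\Lambda>0$ and decrease $\kappa$. □

For square matrices Theorems 1 and 2 combine to $\Lambda^*(k,k)=\exp(k^{1/2+o(1)})$. For rectangular matrices, a length exponential in $k$ is reached with $O(k^2)$ columns and excluded with $o(k^2/\log^2k)$ columns. By transposition Theorem 1 also bounds the length of the odd-step subsequence, normalized by $r_+$, with $k$ and $\ell$ interchanged. We have not decided whether the factor $\log n$ in the exponent is needed, and the two bounds do not match when $k$ is much larger than $\ell$.
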